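# A simpler proof of the iteration bound for the LP-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara, Mizuno and Shi solve a standard form linear programming problem by successive projections onto a convex cone, and they bound the number of iterations by the number of faces of the cone. Their proof obtains a contradiction from two iterations which project into the relative interior of the same face.

In this paper, we prove the bound by looking at a single iteration. We attach a number to each nonempty face by least squares, and we show that every step of the method reaches or passes one of these numbers. As in the original setting, the projections are exact. The bound covers the last iteration when the empty set is counted as a face.

**Keywords:** Linear programming, LP-Newton method, finite termination, least squares

## 1 Introduction

A linear programming problem (LP) can be viewed as the search for the highest point at which a vertical line meets a polyhedron. Fujishige et al. [1] base the LP-Newton method on this view. They treat LPs with bounded variables, for which the polyhedron is a zonotope. Kitahara et al. [3] carry the method over to standard form LPs, for which the polyhedron is a cone, and name it LPS-Newton method. Their main theorem [3, Theorem 1] bounds the number of iterations by the number of faces of the cone.

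The proof in [3] supposes that a face occurs twice and evaluates the inner product of the two normal vectors in two incompatible ways. Recently, Li et al. [4, Theorem 2] use the same computation for a polar variant of the method, and they trace it to [1, Theorem 3.11]. In place of faces they count corrals, the active sets of Wolfe's algorithm [5]. Helmling and Ruzika [2] study a similar nearest point algorithm for LP decoding. They work with the face cut out by the separating hyperplane and compare these faces at consecutive iterations.

In this paper, we prove the theorem of [3] by giving a function of the face which strictly decreases during the algorithm. We choose the face as in [2]. The pattern of the argument is classical: it is how one shows that the nondegenerate simplex method never repeats a basis, and that Wolfe's algorithm, which also minimizes distances over affine hulls, never repeats a corral. Our contribution is a function which makes this pattern work for the LP-Newton method. No lemma of [3] is used.

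## 2 LP, convex cone, and faces

### 2.1 LP and convex cone

Given $A\in\Re^{m\times n}$, $b\in\Re^m$ and $c\in\Re^n$, consider the problem

$$
\begin{array}{ll}
\max & c^Tx,\\
\text{subject to} & Ax=b,\quad x\ge 0.
\end{array}
\tag{1}
$$

We write a point of $\Re^{m+1}$ as a pair $(w,\delta)\in\Re^m\times\Re$ and call $\delta$ its height. Put

$$
\bar K=\{(Ax,\,c^Tx)\mid x\ge 0\},\qquad L=\{(b,\gamma)\mid \gamma\in\Re\}.
$$

The objective values of the feasible solutions of (1) are the heights of the points of $\bar K\cap L$.

A *face* of $\bar K$ is the empty set, $\bar K$ itself, or the intersection of $\bar K$ with a supporting hyperplane. Being a polyhedral cone, $\bar K$ is closed and convex and has finitely many faces.

If $(z,\zeta)$ is the point of $\bar K$ nearest to $(b,\gamma)$, then the usual projection inequality reads

$$
(b-z)^T(w-z)+(\gamma-\zeta)(\delta-\zeta)\le 0\qquad\text{for all }(w,\delta)\in\bar K.
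\tag{2}
$$

It says that the squared distance from $(b,\gamma)$ has a nonnegative derivative at $(z,\zeta)$ along the segment to $(w,\delta)$.

### 2.2 The value of a face

For each nonempty face $F$, fix once and for all a point $(w_F,\theta(F))$ of the affine hull $\operatorname{aff}F$ which is nearest to the line $L$. We call its height $\theta(F)$ the *value* of $F$.

Such a point exists. Indeed, the distance from $(w,\delta)$ to $L$ is $\|w-b\|$, so $w_F$ is the orthogonal projection of $b$ onto the affine subspace $\{w\mid (w,\delta)\in\operatorname{aff}F\text{ for some }\delta\}$. Orthogonality and minimality give

$$
(z-b)^T(w_F-b)=\|w_F-b\|^2\le\|z-b\|^2\qquad\text{for all }(z,\zeta)\in F.
\tag{3}
$$

The value has a simple meaning for (1), although the proof does not need it. Keep only the variables whose columns, with the cost appended, lie in $F$, and solve $Ax=b$ by least squares without sign constraints. Then $\theta(F)$ is the objective value of such a solution. When these columns of $A$ form a basis, it is the objective value of the basic solution.

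## 3 LPS-Newton method

### 3.1 A description of the algorithm

We recall the algorithm of [3]. All projections are computed exactly.

**LPS-Newton method**

**Input:** $A$, $b$, $c$ and a number $\gamma_0$.

**Step 1:** Let $k=0$.

**Step 2:** Find the point $(z_{k+1},\zeta_{k+1})=(Ax_{k+1},c^Tx_{k+1})$, $x_{k+1}\ge0$, of $\bar K$ nearest to $(b,\gamma_k)$. Stop if $z_{k+1}=b$ or $\zeta_{k+1}\ge\gamma_k$.

**Step 3:** Put

$$
\gamma_{k+1}=\zeta_{k+1}-\frac{\|z_{k+1}-b\|^2}{\gamma_k-\zeta_{k+1}},
\tag{4}
$$

replace $k$ with $k+1$, and return to Step 2.

The test in Step 2 merges the stopping conditions (C1) and (C2) of [3]. It includes the case $(z_{k+1},\zeta_{k+1})=(b,\gamma_k)$, which is missing from the printed condition (C1) but is treated as a part of it in the proof of [3, Lemma 2]. The interpretation of the final point is given in [3, Lemmas 2 and 3] and plays no role in counting the iterations.

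### 3.2 Proof of the finite termination

In the following lemma and theorem, $\gamma_0$ is arbitrary, and (1) may be infeasible or unbounded.

**Lemma 1** *If the method does not stop at the $k$-th iteration, then $\bar K$ has a nonempty face $F$ such that*

$$
\gamma_{k+1}\le\theta(F)<\gamma_k .
$$

**Proof:** Write $(z,\zeta)=(z_{k+1},\zeta_{k+1})$ and $t=\gamma_k-\zeta$. Since the method does not stop, $t>0$. Dividing (2) by $t$ and using (4), we obtain

$$
\delta\le\gamma_{k+1}+\frac{(z-b)^T(w-b)}{t}\qquad\text{for all }(w,\delta)\in\bar K,
\tag{5}
$$

with equality at $(z,\zeta)$. Let $F$ be the face on which (5) holds with equality. Equality then holds on $\operatorname{aff}F$, and in particular at $(w_F,\theta(F))$. Hence, by (3) and (4),

$$
\gamma_{k+1}\;\le\;\underbrace{\gamma_{k+1}+\frac{\|w_F-b\|^2}{t}}_{=\ \theta(F)}\;\le\;\gamma_{k+1}+\frac{\|z-b\|^2}{t}\;=\;\zeta\;<\;\gamma_k .
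$$

■

**Theorem 1** (Kitahara et al. [3]) *LPS-Newton method executes Step 3 at most as many times as $\bar K$ has nonempty faces. Thus the number of all iterations, including the last one, does not exceed the number of faces of $\bar K$, including the empty one.*

**Proof:** By Lemma 1, the intervals $[\gamma_{k+1},\gamma_k)$ produced by Step 3 are pairwise disjoint, and each of them contains the value of a nonempty face. So there are no more intervals than nonempty faces. The last iteration and the empty face each add one to the respective counts. ■

The counting convention is not stated in [3]. The next example illustrates the proof and shows that the last iteration cannot in general be counted unless the empty face is counted too.

**Example 1** Let $m=n=1$, $A=1$, $b=1$, $c=-1$ and $\gamma_0=2$. The cone $\bar K$ is the ray through $(1,-1)$. Its nonempty faces are the origin, with value $0$, and the ray, with value $-1$. The successive projections are $(0,0)$, $(3/4,-3/4)$ and $(1,-1)$, with $\gamma_1=-1/2$ and $\gamma_2=-1$. The intervals $[-1/2,2)$ and $[-1,-1/2)$ contain the values $0$ and $-1$, respectively. There are three iterations, and both bounds in Theorem 1 are attained.

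If $\bar K$ has an interior point, then the face in the proof of Lemma 1 lies in a hyperplane and so differs from $\bar K$. In that case we can assign $\bar K$ to the last iteration, and the empty face need not be counted.

The proof also tells us which faces can contribute to the bound.

**Corollary 1** *Suppose that (1) has an optimal solution with objective value $v^*$. Then Step 3 is executed at most as many times as there are distinct values $\theta(F)$ with $v^*\le\theta(F)<\gamma_0$.*

**Proof:** Applying (5) to $(b,v^*)\in\bar K$ gives $v^*\le\gamma_{k+1}$. Hence the disjoint intervals in the proof of Theorem 1 all lie in $[v^*,\gamma_0)$. ■

### 3.3 A comparison of the proofs

The proofs in [3] and [4] are already short, and like ours they start from the projection inequality (2). The differences are as follows.

- **Iterations examined:** The earlier proofs take two arbitrary iterations. They use a separate monotonicity lemma to locate each target point relative to the hyperplane of the other iteration, and then derive a contradiction from the two normal vectors. Our proof is direct and involves one iteration and one hyperplane. Its only computation is the substitution of one point into the equation of that hyperplane.

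- **Facts about faces:** The proof in [3] needs that the relative interiors of the faces cover the cone, and that a supporting hyperplane through a relative interior point of a face contains the face. The proof in [4] relies instead on the corrals returned by Wolfe's algorithm. We obtain our face directly from the definition and use neither relative interiors nor corrals.

- **Information obtained:** The earlier arguments show that a face or a corral does not recur. Lemma 1 also gives a finite list of heights, independent of $\gamma_0$, such that every step reaches or passes a new entry of the list. This yields Corollary 1.

## 4 Conclusion

In this paper, we derive the iteration bound of Kitahara et al. [3] from the inequality $\gamma_{k+1}\le\theta(F)<\gamma_k$. LPS-Newton method thus terminates for the same reason as the nondegenerate simplex method, with least squares solutions on faces in the role of basic solutions. The proof uses only that $\bar K$ is a nonempty polyhedron and that $\zeta_{k+1}<\gamma_k$ whenever Step 3 is executed. It therefore applies without change to the zonotope method of Fujishige et al. [1].

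## References

[1] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* 10 (2009) 193–205.

[2] M. Helmling and S. Ruzika, Towards an exact combinatorial algorithm for LP decoding of turbo codes, arXiv:1301.6363 (2013).

[3] T. Kitahara, S. Mizuno and J. Shi, The LP-Newton method for standard form linear programming problems, Technical Report No. 2013-1, Department of Industrial Engineering and Management, Tokyo Institute of Technology (2013).

[4] Y. Li, Y. Matsuno and J. Shi, Row-polar LP-Newton for linear programming with corral repair, arXiv:2609.13755 (2026).

[5] P. Wolfe, Finding the nearest point in a polytope, *Mathematical Programming* 11 (1976) 128–149.
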